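\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{A short proof of the three-unicast classification for acyclic networks with connectivity at most three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Three unit-rate unicast sessions share a directed acyclic network with unit capacity edges, and session $i$ has maximum flow $k_i\in\{1,2,3\}$. Huang and Ramamoorthy proved that the vector $[k_1~k_2~k_3]$ guarantees a network coding solution exactly when at least two of its entries equal $3$. We give a short, self-contained proof of both directions. For the feasible vectors, we write down the symbol on each edge of the given network directly. No graph transformation, minimality argument or random coding is needed. The remaining vectors are handled by one network and two bounds on one joint entropy.
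\end{abstract}

\section{Introduction}
Maximum flows determine what network coding can achieve for a single multicast \cite{al}. For multiple unicast they do not, and the general problem is hard even with two sessions \cite{katw}. One can still ask which values of the maximum flows \emph{guarantee} a solution. Huang and Ramamoorthy \cite{hr11} answered this for three unit-rate sessions on directed acyclic networks with unit capacity edges, when every maximum flow is $1$, $2$ or $3$. Up to the order of the sessions, connectivity at least $[1~3~3]$ always suffices, and connectivity at most $[2~2~3]$ may not.

The positive part rests on a statement about two sessions: connectivity $[1~~m+1]$ supports the rates $\{1,m\}$. The proof in \cite{hr11} converts the network into one whose internal nodes have degree at most three, following \cite{lsb}. It then passes to a minimal subgraph, shows that two paths there overlap in at most one segment, and builds a code by induction on $m$. The later proof in \cite{hr14} keeps the two reductions. It chooses a random linear code over a large field, applies the Schwartz--Zippel lemma, and inverts a transfer matrix to obtain a precoder. Achievable regions for two sessions with general rates appear in \cite{ef,xu}.

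The negative part uses a network of Erez and Feder \cite{ef}. Its infeasibility is proved in \cite{hr11} by a long sequence of entropy estimates, which is condensed in \cite{hr14}. Kamath et al.\ \cite{katw} exclude the rates $\{1,2\}$ on a similar network with four bottleneck edges, by proving $R_1+2R_2\le 4$ (see also \cite{sa}).

\subsection{Main Contributions}
The classification is due to \cite{hr11}. This note contributes a simpler proof.
\begin{itemize}
\item We give the two-session code on an arbitrary choice of paths in the original graph. Each path of the second session takes part in at most one addition, at its first edge in common with the path of the first session. At any later common edge it overwrites the other signal. Repeated overlaps are therefore harmless, so the two reductions and the overlap lemma can be dropped, and no algebraic machinery replaces them. We keep three ideas from \cite{hr11,hr14}: forming sums along the single path, cancelling the interference at its last overlap so that both terminals learn its message, and sharing two time units between two pairs of sessions.
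\item We settle all the infeasible levels on the Erez--Feder network by bounding one joint entropy from below and from above. The resulting inequality has the same form as that of \cite{katw}; only its short derivation is claimed here.
\end{itemize}
Section \ref{sec:pre} fixes the model, Section \ref{sec:three} contains the whole proof, and Section \ref{sec:con} comments on its scope. Beyond elementary properties of entropy, we use only Menger's theorem and Fano's inequality.

\section{Preliminaries}
\label{sec:pre}
An instance consists of a finite directed acyclic graph $G$, possibly with parallel edges, and source-terminal pairs $s_i-t_i$. We take the sources and terminals to be distinct nodes, with no edge entering a source or leaving a terminal. This loses no generality, since new end nodes can be attached by sufficiently many parallel edges.

Each edge carries one symbol per time unit from an alphabet of size $q\ge2$. In a code of length $T$, the \emph{signal} on an edge is a block of $T$ symbols. It is a function of the signals entering the tail of the edge, or of the message $X_i$ if the tail is $s_i$. Terminal $t_i$ estimates $X_i$ from its incoming signals. The messages are independent and uniform, and at unit rate each consists of $T$ symbols. A code is \emph{linear} if the alphabet is a field and all these functions are linear, and \emph{scalar} if $T=1$.

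\begin{definition}
{\it Connectivity level.} An instance has connectivity level $[k_1~\dots~k_n]$ if the maximum flow from $s_i$ to $t_i$ is $k_i$ for each $i$. By Menger's theorem, $k_i$ is the largest number of edge-disjoint $s_i-t_i$ paths. Levels are compared entry by entry.
\end{definition}

We prove each direction in its strong form. \emph{Feasible} will mean that a linear code delivers all messages without error. \emph{Infeasible} will mean that the probability that some terminal errs is bounded away from zero over all codes, linear or not, for all $q$ and $T$.

\section{Network coding for three unicast sessions}
\label{sec:three}

\subsection{Infeasible Instances}

\begin{lemma}
\label{lem:no}
For $k_1,k_2\in\{1,2\}$ and $k_3\in\{1,2,3\}$, there is an infeasible unit-rate instance with connectivity level $[k_1~k_2~k_3]$.
\end{lemma}

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=latex,x=1.03cm,y=1cm,
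  every node/.style={inner sep=1.5pt,font=\small}]
\foreach \i in {1,...,8} {\node (v\i) at (\i,0) {$v_{\i}$};}
\draw[->,thick] (v1) -- node[above=2pt] {$A$} (v2);
\draw[->,thick] (v3) -- node[above=2pt] {$B$} (v4);
\draw[->,thick] (v5) -- node[above=2pt] {$C$} (v6);
\draw[->,thick] (v7) -- node[above=2pt] {$D$} (v8);
\draw[->] (v2) -- (v3);
\draw[->] (v4) -- (v5);
\draw[->] (v6) -- (v7);
\node (a1) at (1,1) {$s_1,s_2,s_3$};
\node (a3) at (3,1) {$s_3$};
\node (a5) at (5,1) {$s_1,s_2$};
\node (a7) at (7,1) {$s_3$};
\node (b2) at (2,-1) {$t_3$};
\node (b4) at (4,-1) {$t_1,t_2$};
\node (b6) at (6,-1) {$t_3$};
\node (b8) at (8,-1) {$t_1,t_2,t_3$};
\foreach \i in {1,3,5,7} {\draw[->] (a\i) -- (v\i);}
\foreach \i in {2,4,6,8} {\draw[->] (v\i) -- (b\i);}
\end{tikzpicture}
\caption{The network of \cite{ef,hr11}, with its rate-two session split in two. A vertical arrow stands for one edge per listed source or terminal.}
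\label{fig:net}
\end{figure}

\begin{IEEEproof}
Take a directed path $v_1v_2\cdots v_8$ and add the edges needed to complete the following paths (Figure \ref{fig:net}):
\begin{gather*}
s_iv_1v_2v_3v_4t_i,\qquad s_iv_5v_6v_7v_8t_i\qquad(i=1,2),\\
s_3v_1v_2t_3,\qquad s_3v_3v_4v_5v_6t_3,\qquad s_3v_7v_8t_3 .
\end{gather*}
The paths of each session are edge-disjoint. Keeping only $k_i$ of the edges leaving each $s_i$ therefore makes the level exactly $[k_1~k_2~k_3]$.

Fix a code, and put $X=(X_1,X_2)$ and $Z=X_3$. Let $A,B,C,D$ be the signals on $v_1v_2$, $v_3v_4$, $v_5v_6$, $v_7v_8$. Then $(A,Z)$ determines $B$, $(B,X)$ determines $C$, and $(C,Z)$ determines $D$. Take logarithms to base $q^T$, so that every signal has entropy at most $1$, while $H(X)=2$ and $H(Z)=1$. Set
\[
\delta=H(X|B,D),\qquad \delta'=H(Z|A,C,D).
\]
Since $(A,Z)$ determines $B$, the chain rule gives $H(X,Z|A,C,D)\le\delta'+\delta$. As $H(X,Z)=3$ and $H(A)\le1$,
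\begin{equation}
\label{eq:low}
H(C,D)\ge 2-\delta-\delta'.
\end{equation}
The other two dependences, followed by the independence of $X$ and $Z$, give
\begin{equation}
\label{eq:up}
\begin{split}
H(C,D)&=H(C,D|Z)+I(C,D;Z)\\
&\le H(C)+I(B,D,X;Z)\\
&\le 1+H(B,D|X)\\
&=1+H(B,D)+\delta-H(X)\le 1+\delta .
\end{split}
\end{equation}
Hence $2\delta+\delta'\ge1$.

Suppose the error probability is at most $\epsilon\le1/2$. The inputs of $t_1$ and $t_2$ are functions of $(B,D)$, and those of $t_3$ are functions of $(A,C,D)$. Fano's inequality yields $\delta\le h(\epsilon)+2\epsilon$ and $\delta'\le h(\epsilon)+\epsilon$, where $h$ is the binary entropy in bits. Thus $3h(\epsilon)+5\epsilon\ge1$, which bounds $\epsilon$ away from zero.
\end{IEEEproof}

The proof treats $X$ as one message, so it also covers the two-session version in \cite{hr11}, with level $[2~3]$ and rates $\{2,1\}$. If $H(X)$ and $H(Z)$ are left unspecified, (\ref{eq:low}) and (\ref{eq:up}) give $2H(X)+H(Z)\le4+2\delta+\delta'$. So unit rates cannot be approached in the limit either.

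\subsection{Feasible Instances}

\begin{lemma}
\label{lem:two}
Suppose $G$ has an $s_1-t_1$ path $P$ and $m+1$ edge-disjoint $s_2-t_2$ paths. Over any finite field, there is a scalar linear code that delivers one symbol $x$ from $s_1$ to $t_1$ and $m$ symbols $z_1,\dots,z_m$ from $s_2$ to $t_2$.
\end{lemma}

\begin{IEEEproof}
Say that two paths \emph{meet} if they share an edge. Name the $s_2-t_2$ paths $Q_0,\dots,Q_m$ so that the last edge of $P$ on any of them, if there is one, lies on $Q_0$. Put $z_0=0$.

Label the edges of $P$ in order. The first edge gets label $0$, an edge lying on $Q_j$ gets label $j$, and any other edge inherits the label of its predecessor. The last edge of $P$ then has label $0$. If $Q_j$ meets $P$, let $e_j$ be the first edge of $Q_j$ that lies on $P$. No edge enters a source, so $e_j$ has a predecessor on both paths. Let $p(j)$ be the label of its predecessor on $P$.

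Assign symbols as follows, with $0$ on all other edges.
\begin{itemize}
\item An edge of $P$ with label $j$ carries $x+z_j$.
\item If $Q_j$ meets $P$, it carries $z_j-z_{p(j)}$ before $e_j$, and $x+z_j$ from $e_j$ onwards.
\item If $Q_j$ does not meet $P$, it carries $z_j$.
\end{itemize}
These rules agree on an edge common to $P$ and $Q_j$, since that edge has label $j$ and does not precede $e_j$ on $Q_j$.

Each symbol can be computed at the tail of its edge. The sources know the symbols on their outgoing edges. The edge $e_j$ carries the sum of the symbols on its two predecessors:
\[
(x+z_{p(j)})+(z_j-z_{p(j)})=x+z_j .
\]
Every other edge of $Q_j$ copies its predecessor on $Q_j$, and every remaining edge of $P$ copies its predecessor on $P$. Since $G$ is acyclic, this is a valid code.

Terminal $t_1$ receives $x+z_0=x$. If no $Q_j$ meets $P$, then $t_2$ receives $z_1,\dots,z_m$ directly. Otherwise $Q_0$ meets $P$ and delivers $x$ to $t_2$. Each other $Q_j$ delivers $z_j$ or $x+z_j$, so $t_2$ recovers every $z_j$.
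\end{IEEEproof}

For example, let $m=2$ and let $P$ meet $Q_1,Q_2,Q_1,Q_0$ in this order. Source $s_2$ sends $z_1$ on $Q_1$, $z_2-z_1$ on $Q_2$ and $-z_1$ on $Q_0$. The symbol on $P$ is successively $x$, $x+z_1$, $x+z_2$, $x+z_1$ and $x$. At the second meeting with $Q_1$, the incoming symbol on $P$ is discarded.

\begin{theorem}
\label{thm:main}
Every instance with three unit-rate sessions and connectivity level at least $[1~3~3]$ is feasible, by a linear code of length two over any finite field.
\end{theorem}

\begin{IEEEproof}
Apply Lemma \ref{lem:two} with $m=2$ to sessions $1$ and $2$ in the first time unit, and to sessions $1$ and $3$ in the second. Session $1$ delivers one symbol in each time unit. Sessions $2$ and $3$ each deliver both symbols in their own time unit.
\end{IEEEproof}

\begin{corollary}
Let $k_1,k_2,k_3\in\{1,2,3\}$. If at least two of them equal $3$, every unit-rate instance with connectivity level $[k_1~k_2~k_3]$ is feasible. Otherwise some such instance is infeasible.
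\end{corollary}

\begin{IEEEproof}
Order the sessions so that $k_1\le k_2\le k_3$. Use Theorem \ref{thm:main} if $k_2=3$, and Lemma \ref{lem:no} if $k_2\le2$.
\end{IEEEproof}

\section{Conclusions and Future Work}
\label{sec:con}
The classification of \cite{hr11} follows from one explicit assignment of symbols and two bounds on $H(C,D)$. Once the paths are known, the code is found in linear time, and for level $[1~3~3]$ the internal nodes together perform at most three additions per time unit.

We have not treated the levels $[2~2~4]$ and $[1~2~5]$, which are shown to be feasible in \cite{hr14}, or the level $[1~2~4]$, which is left open there. It would be interesting to know whether a similar labelling applies to them.

\end{document}
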